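\documentclass[11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\numberwithin{equation}{section}
\newcommand{\E}{\mathsf E}
\newcommand{\Prob}{\mathsf P}
\newcommand{\Q}{\mathsf Q}
\newcommand{\R}{\mathbb R}
\newcommand{\ind}{\mathbf 1}
\newcommand{\ASU}{\mathsf{ASU}}
\newcommand{\BEq}{\mathsf{Beq}}
\newcommand{\WEq}{\mathsf{Weq}}
\newcommand{\xtyp}{x_{\mathsf{typ}}}
\newcommand{\xbeq}{x_{\mathsf{beq}}}
\newcommand{\xweq}{x_{\mathsf{weq}}}
\newcommand{\xopt}{x_{\mathsf{opt}}}
\newcommand{\xmin}{x_{\mathsf{min}}}
\newcommand{\toP}{\overset{\Prob}{\longrightarrow}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}

\title{Counting Nash equilibria by efficiency in games with random payoffs}
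\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the average social utility of all Nash equilibria, pure and mixed, in games with $n$ players, two strategies per player, and i.i.d.\ payoffs whose law $F$ is nondegenerate and has all exponential moments. Suppose first that $F$ has a bounded density. For each level $x$ strictly between the mean payoff and the limiting utility of pure equilibria, the number of equilibria with utility at least $x$ is $\exp((c(x)+o(1))n^{2/3})$ with high probability, and we determine $c(x)$. The best equilibrium has order $\sqrt n$ randomizing players and beats every pure equilibrium by order $n^{-1/4}$. Suppose next that $F$ has an atom. We find the limit of the set of equilibrium utilities. Mixing does not raise its upper end. It can reduce the lower end, but does not when payoffs take only two values.
\end{abstract}

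\maketitle

\section{Introduction}

The price of anarchy and the price of stability compare the social optimum of a game with its worst and its best Nash equilibrium \citep{KP,Ans}. They are usually evaluated on the worst game in a class. Drawing the payoffs at random is a way to evaluate them on a typical game.

\citet{QS} did this for pure equilibria of games with many players, two strategies each, and i.i.d.\ payoffs. They found two regimes for the average social utility (ASU), which is the mean payoff of the players. With continuous payoffs, all pure equilibria have asymptotically the same ASU, $\xtyp$. With atoms, the best and the worst pure equilibrium converge to two different values, $\xbeq$ and $\xweq$.

This leaves open how efficient Nash equilibria are in general. A game with continuous payoffs has no pure equilibrium with probability tending to $1/e$, so the prices over pure equilibria need not even be defined. Mixed equilibria always exist, but they call for different methods. They lie in a continuum, there can be superexponentially many of them \citep{MM}, and nearby ones are strongly dependent.

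\subsection{Our contribution}

We keep the model of \citet{QS}, including the assumption that payoffs have all exponential moments, and we consider the whole equilibrium set.

For payoffs with a bounded density and mean $\mu$, we count equilibria according to their efficiency. For every $x\in(\mu,\xtyp)$, the logarithm of the number of equilibria with ASU at least $x$, divided by $n^{2/3}$, converges in probability to a positive limit. This limit is given by a variational formula, which we solve for all $x$ when payoffs are Gaussian or uniform, and for $x$ near $\xtyp$ in general. The statement concerns the actual number of equilibria of a typical game, and not only its expectation.

In the same setting we describe the best equilibrium. With high probability it is not pure, it has order $\sqrt n$ randomizing players, and its ASU exceeds $\xtyp$ by order $n^{-1/4}$. Pure equilibria fluctuate only by order $n^{-1/2}$. Our upper and lower constants differ by a factor $\sqrt{1+\pi/4}<1.34$, and we do not close this gap.

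For payoffs with an atom, we find the limit of the set of equilibrium utilities. It is an interval. Its upper end is $\xbeq$, so mixing does not improve the limiting price of stability. Its lower end is given by a variational formula and can be smaller than $\xweq$. For two-valued payoffs it equals $\xweq$. In particular, almost every large win-lose game has price of anarchy about $4.40$ over all of its Nash equilibria.

\subsection{Related literature}

The closest work is \citet{QS}. The number of pure equilibria is asymptotically Poisson for continuous payoffs \citep{RS} and exponentially large in the presence of ties \citep{ACSZ}. \citet{PT} treat pure approximate equilibria, and \citet{Cohen} studies the Pareto inefficiency of equilibria in random games. \citet{LR} obtain large deviations for the price of anarchy in a different model, namely anonymous games with random types.

For mixed equilibria, \citet{McL} gave an integral formula for the expected number of equilibria with a given support in Gaussian games. Our first moment computation is of the same kind. Much of the finer work concerns two players with many strategies. \citet{MB} found the growth rate of the expected number of equilibria, and \citet{BW} studied their number and payoffs by methods of statistical mechanics. \citet{BVV} and \citet{CLVZ} looked for equilibria with small support, and \citet{CM} studied the value of zero-sum games. We know of no earlier count of mixed equilibria by welfare for many players.

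Several of our tools come from elsewhere. The use of two Kac--Rice moments to count the zeros of a random map in high dimension is familiar from spin glasses \citep{Subag}. Lemma~\ref{le:tensor} is the usual net bound for random tensors \citep{TS}, and Lemma~\ref{le:density} uses the H\"older argument of \citet{Ball}. The existence argument in Section~\ref{sec:ties} adapts the second moment computation of \citet{QS}.

\subsection{Organization of the paper}

Section~\ref{sec:model} states the results. Section~\ref{sec:uniform} gives estimates that hold for all mixed profiles at once. Sections~\ref{sec:first} and~\ref{sec:second} contain the two moment computations for payoffs with a density, and Section~\ref{sec:noties} derives the theorems for that case. Section~\ref{sec:ties} treats atoms, and Section~\ref{sec:binary} treats two-valued payoffs.

\section{Model and main results}\label{sec:model}

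Each player $i\in[n]$ has strategies $0$ and $1$. The payoffs $u_i(v)$, for $i\in[n]$ and $v\in\{0,1\}^n$, are i.i.d.\ with a nondegenerate law $F$. Let $X,X'$ be independent with law $F$. We assume throughout that
\[
\phi(t):=\E e^{tX}<\infty\qquad\text{for all }t\in\R,
\]
and we set
\[
\mu=\E X,\qquad \alpha=\Prob(X=X'),\qquad m=\E\max(X,X')-\mu,\qquad \tau^2=\Var\max(X,X').
\]

The $\ASU$ of a mixed profile is the average over the players of their expected payoffs. A \emph{mixer} is a player who uses both strategies. Let $\mathcal U_n$ be the set of values of $\ASU$ over all Nash equilibria, and let $\BEq=\max\mathcal U_n$ and $\WEq=\min\mathcal U_n$. Let $N_n(x)$ be the number of equilibria with $\ASU\ge x$. Convergence of sets refers to the Hausdorff distance, and ``w.h.p.'' means with probability tending to $1$.

We recall the limits found by \citet{QS}. The social optimum tends to a constant $\xopt$. If $\alpha=0$, the ASU of every pure equilibrium is close to $\xtyp:=\mu+m$. If $\alpha>0$, the worst and the best pure equilibrium tend to the endpoints of
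\begin{equation}\label{eq:interval}
[\xweq(F),\xbeq(F)]:=\{x:\widetilde I(x)\le\log(1+\alpha)\},
\end{equation}
where $\widetilde I$ is the Cram\'er rate function of the law of $X$ given $X\ge X'$.

Our formulas involve the payoff of a player who faces finitely many mixers. Let $\mathcal V=\bigcup_{h\ge0}[0,1]^h$. For $z\in[0,1]^h$ and $A\subseteq[h]$, put
\[
z^A=\prod_{j\in A}z_j,\qquad \Pi(z)=\prod_j(1+z_j),\qquad R(z)=\prod_j(1+z_j^2),\qquad
X_z=\frac1{\Pi(z)}\sum_{A\subseteq[h]}z^AX_A,
\]
where the $X_A$ are i.i.d.\ with law $F$. Let $F_z$ be the law of $X_z$, let $X'_z$ be an independent copy, and let $m_z=\E\max(X_z,X'_z)-\mu$. When $F$ has a bounded density, so does $F_z$. We call it $f_z$ and set
\[
\kappa_z=\sqrt{2\Var X_z}\int_\R f_z^2 .
\]
For $h=0$ we drop the subscript. The quantity $\kappa$ measures the likelihood of a near tie, and it plays the role that $\alpha$ plays for atoms.

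\begin{theorem}[Counting (no ties)]\label{th:count}
Let $F$ have a bounded density. For every $x\in(\mu,\xtyp)$,
\[
\frac{\log N_n(x)}{n^{2/3}}\toP\frac32\bigl(2\Lambda(x)\bigr)^{2/3},
\qquad\text{where}\qquad
\Lambda(x)=\sup_{z\in\mathcal V}\ \kappa_z\log\frac{m_z}{x-\mu}.
\]
We have $\Lambda(x)=\kappa\log\frac m{x-\mu}$ for all $x$ close enough to $\xtyp$, and for all $x\in(\mu,\xtyp)$ if $F$ is Gaussian or uniform. Moreover, $\mathcal U_n\toP[\mu,\xtyp]$.
\end{theorem}

For standard Gaussian payoffs and $0<x<1/\sqrt\pi$, this reads
\[
\log N_n(x)\sim\frac32\Bigl(\frac2\pi\Bigr)^{1/3}\Bigl(n\log\frac1{x\sqrt\pi}\Bigr)^{2/3}.
\]
For positive payoffs with a bounded density, the price of stability tends to $\xopt/\xtyp$ and the price of anarchy tends to $\xopt/\mu$.

\begin{theorem}[Best equilibrium (no ties)]\label{th:best}
Let $F$ have a bounded density, and let
\[
c_F=\frac{2}{3^{3/4}}\sqrt{\frac{2\kappa\tau^3}{m}}.
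\]
\begin{enumerate}
\item[(i)] For every $\eps>0$, w.h.p.
\[
\frac{c_F}{\sqrt{1+\pi/4}}-\eps\le n^{1/4}(\BEq-\xtyp)\le c_F+\eps .
\]
\item[(ii)] For every $a>0$ there is $C$ such that, w.h.p., every equilibrium with $\ASU\ge\xtyp+an^{-1/4}$ has between $\sqrt n/C$ and $C\sqrt n$ mixers.
\end{enumerate}
In particular, w.h.p.\ no pure equilibrium is a best equilibrium.
\end{theorem}

For standard Gaussian payoffs the two constants in (i) are about $0.586$ and $0.783$.

The exponents have a simple explanation. Suppose that $k$ players leave a pure profile with small probabilities that sum to at most $s$. The expected number of such equilibria is about $(2\kappa ns)^k/(k!)^{3/2}$, which is largest when $k=(2\kappa ns)^{2/3}$. Mixing shrinks the gain $m$ to $me^{-s}$, and this leads to Theorem~\ref{th:count}. Among so many equilibria, some have an upward fluctuation of order $s^{1/3}n^{-1/6}$. This fluctuation is comparable to the loss $ms$ when $s$ is of order $n^{-1/4}$, and this leads to Theorem~\ref{th:best}. The main work is to show that these equilibria really exist.

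\begin{theorem}[Convergence (with ties)]\label{th:ties}
Let $\alpha>0$, and let $\xmin=\inf_{z\in\mathcal V}\xweq(F_z)$. Then $\xmin\le\mu$, and
\[
\mathcal U_n\toP[\xmin,\xbeq(F)].
\]
\end{theorem}

Thus the worst mixed equilibrium is strictly worse than the worst pure one whenever $\xweq(F)>\mu$. This happens, for instance, when a small enough atom is added to the uniform law. Section~\ref{sec:binary} shows that $\xmin=\xweq(F)$ for two-valued payoffs.

In Sections~\ref{sec:uniform}--\ref{sec:ties} we translate the payoffs so that $\mu=0$. The letters $C,c$ denote positive constants that depend only on $F$ and on parameters that have been fixed. We write $|\cdot|$ for the Euclidean norm and $|\cdot|_1$ for the $\ell^1$ norm.

\section{Uniform estimates}\label{sec:uniform}

Let $D=X-X'$ and $\sigma^2=\Var D$. Since $\log\phi(t)\le Ct^2$ for $|t|\le1$, independent copies $D_A$ of $D$ satisfy
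\begin{equation}\label{eq:tail}
\Prob\Bigl(\Bigl|\sum_Ac_AD_A\Bigr|\ge t\Bigr)\le Ce^{-t/|c|}.
\end{equation}
By Jensen's inequality, $\E e^{tX_z}\le\phi(t)$ for all $z$ and $t$.

If $F$ has a bounded density, the characteristic function $\psi$ of $D$ is nonnegative and integrable. Hence $D$ has a density $g$ that is even, uniformly continuous, and largest at $0$. The same holds for the density $g_z$ of $\sum_Az^AD_A$, and
\[
g_z(0)\le g(0),\qquad \kappa_z=\sigma\sqrt{R(z)}\,g_z(0).
\]

\begin{lemma}\label{le:m}
\begin{enumerate}
\item[(i)] The function $m_z$ is Lipschitz and nonincreasing in each coordinate, and $0<m_z\le C\,\Pi(z)^{-1/2}$.
\item[(ii)] For $z,w\in\mathcal V$, we have $m_z\le\Pi(w)\,m_{(z,w)}\le m_z+C\sqrt{R(w)-1}$.
\item[(iii)] If $F$ has a bounded density and $|z|_1\le1$, then $m_z\le m(1-|z|_1)+C|z|_1^2$. Consequently, there is $c>0$ such that $m_z\ge m-c$ implies $m_z\le m(1-|z|_1/2)$.
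\end{enumerate}
\end{lemma}

\begin{proof}
We have $2m_z=\E|X_z-X'_z|$. As a function of $p=z_j/(1+z_j)\in[0,1/2]$, this equals $\E|(1-p)V+pV'|$ with $V,V'$ i.i.d. That expression is Lipschitz, convex, and symmetric about $p=1/2$. Also $\Var X_z\le C R(z)/\Pi(z)^2\le C/\Pi(z)$. This proves (i).

The variable $\Pi(w)X_{(z,w)}$ is the sum of $X_z$ and an independent centered variable of variance at most $C(R(w)-1)$. Jensen's inequality and the triangle inequality give (ii).

The function $t\mapsto\E|D+t|$ is even and has second derivative $2g(t)\le2g(0)$. Hence $\Pi(z)m_z\le m+C(R(z)-1)$, which gives the first claim in (iii). By monotonicity, $m_z\ge m-c$ then forces $|z|_1$ to be small, and the second claim follows.
\end{proof}

We write a mixed profile as $(v,y)$. Here $v_j$ is a most likely strategy of player $j$, and $y_j\in[0,1]$ is the ratio of the probability of her other strategy to that of $v_j$. Let $v\oplus A$ be $v$ with the coordinates in $A$ switched. This pure profile is played with probability $y^A/\Pi(y)$.

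Let $U_i(v,y)$ be the expected payoff of player $i$, and let $U'_i(v,y)$ be her expected payoff if she swaps the probabilities of her two strategies. In equilibrium $U_i\ge U'_i$. If $y_i=0$, the pair $(U_i,U'_i)$ has the law of $(X_y,X'_y)$.

For $x_1,\dots,x_n\in\mathbb C^{\{0,1\}}$, define vectors $\Phi(x),\Phi'(x)\in\mathbb C^n$ by
\[
\Phi_i(x)=\sum_vu_i(v)\prod_jx_j(v_j),\qquad \Phi'_i(x)=\sum_vu_i(v\oplus i)\prod_jx_j(v_j).
\]
If $x_j$ equals $1$ at $v_j$ and $y_j$ at the other strategy, then $U=\Phi/\Pi(y)$ and $U'=\Phi'/\Pi(y)$.

\begin{lemma}\label{le:tensor}
There is $C$ such that the event
\[
\mathcal T=\Bigl\{|\Phi(x)|_1+|\Phi'(x)|_1\le Cn\log n\prod_j|x_j|\ \text{ for all }x\Bigr\}
\]
has probability at least $1-n^{-n}$.
\end{lemma}

\begin{proof}
Take a $1/(2n)$-net of the unit sphere of $\mathbb C^2$ with at most $(5n)^4$ points. By multilinearity, the supremum of $|\Phi(x)|_1$ over unit vectors $x_j$ is at most twice the maximum over the product of $n$ such nets.

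Fix a point of this product and signs $e_i$. The sum $\sum_ie_i\operatorname{Re}\Phi_i(x)$ is a linear form in the payoffs. Its coefficients are at most $1$ in absolute value, and their squares sum to at most $n$. Its exponential therefore has mean at most $e^{Cn}$. The same holds for imaginary parts and for $\Phi'$. Markov's inequality and a union bound over the $2^n(5n)^{4n}$ choices finish the proof.
\end{proof}

Set $L=6\log\log n$, and call $(v,y)$ \emph{localized} if $|y|_1\le L$. For such profiles $R(y)\le\Pi(y)\le\log^6n$. For every profile $\sqrt{R(y)}/\Pi(y)\le2^{-|y|_1/2}$. Hence, on $\mathcal T$,
\begin{equation}\label{eq:nonloc}
|\ASU(v,y)|\le C/\log n\qquad\text{for all profiles that are not localized.}
\end{equation}

The next lemma says that the Gaussian bounds hold for any weighted sum, once a bounded number of coefficients is discarded.

\begin{lemma}\label{le:density}
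Let $F$ have a bounded density, and let $V=\sum_Ac_AD_A$ be a finite sum. The density of $V$ is at most $C/|c|$. For every $\eps>0$ there is $q=q(\eps,F)$ with the following property. If $r>0$ is the norm of $c$ after its $q$ largest entries in absolute value are deleted, then
\[
\text{the density of $V$ is at most }\ \frac{1+\eps}{\sqrt{2\pi}\,\sigma r},
\qquad\text{and}\qquad \E|V|\ge(1-\eps)\sqrt{2/\pi}\,\sigma r .
\]
\end{lemma}

\begin{proof}
Let $\Psi(p)=\frac{\sqrt p}{2\pi}\int\psi^p$. By Laplace's method, $\Psi$ is bounded on $[1,\infty)$ and tends to $1/(\sqrt{2\pi}\sigma)$. If $|c|=1$, Fourier inversion and H\"older's inequality with exponents $c_A^{-2}$ bound the density of $V$ by $\prod_A\Psi(c_A^{-2})^{c_A^2}$. This proves the first claim.

Adding an independent centered variable neither increases the maximum of a density nor decreases the mean absolute value. So we may pass to any part of the sum. Choose $\eta$ small in terms of $\eps$.

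If all entries left after the deletion are at most $\eta r$ in absolute value, we keep only those. The two bounds then follow from the H\"older estimate and from the central limit theorem. Otherwise, the $q$ largest entries have norm at least $\eta r\sqrt q$. The density of $V$ is then at most $C/(\eta r\sqrt q)$, and therefore $\E|V|\ge\eta r\sqrt q/(4C)$. Both bounds follow for $q$ large.
\end{proof}

In particular $\kappa_z\le C$. Also $\kappa_z\ge c$, by Chebyshev's inequality. It follows that $\Lambda$ is finite, positive, continuous, and strictly decreasing on $(0,m)$.

\section{First moment computation}\label{sec:first}

In Sections~\ref{sec:first}--\ref{sec:noties}, $F$ has a bounded density. Fix $v$. For $A\subseteq[n]\setminus\{i\}$, let
\[
D_i(A)=u_i(v\oplus A)-u_i(v\oplus A\oplus i),\qquad
G_i(y)=\sum_{A\not\ni i}y^AD_i(A)=D_i(\varnothing)+H_i(y).
\]
The $D_i(A)$ are i.i.d.\ copies of $D$. A profile $(v,y)$ with set of mixers $S$ is an equilibrium if and only if $G_i(y)=0$ for $i\in S$ and $G_i(y)\ge0$ for $i\notin S$.

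The equations involve only the payoffs of the mixers. Given a solution $y$, each other player satisfies her inequality independently with probability $1/2$. Conditionally on these inequalities, the payoffs of the non-mixers are i.i.d.\ copies of $Y_y:=\max(X_y,X'_y)$.

Let $J(y)=(\partial_jH_i(y))_{i,j\in S}$. We condition on the variables $D_i(A)$ with $A\ne\varnothing$ and apply the area formula to the polynomial map $-H_S$. This gives
\begin{equation}\label{eq:area}
\E\sum_{y\in(0,1]^S:\,G_S(y)=0}\rho(y)=\int_{(0,1]^S}\E\Bigl[\rho(y)\,|\det J(y)|\prod_{i\in S}g(H_i(y))\Bigr]dy
\end{equation}
for every measurable weight $\rho\ge0$ that depends only on $y$ and on these variables.

We will also use the following fact. The function $G_i$ is the value of $\Phi_i-\Phi'_i$ when $x_i$ is the indicator of $v_i$, and its derivatives are values of the same form. Hence, on $\mathcal T$ and for large $n$,
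\begin{equation}\label{eq:deriv}
|\partial_jG_i(y)|\le n^2\quad\text{and}\quad|\partial_j\partial_lG_i(y)|\le n^2\qquad\text{for all localized }(v,y).
\end{equation}

\begin{lemma}\label{le:minor}
Every minor of $J(y)$ of order $\ell$ has second moment at most $\ell!\,(\sigma^2R(y))^\ell$.
\end{lemma}

\begin{proof}
The rows of $J$ are independent. In the positive semidefinite order, the second moment matrix of each row is at most
\begin{equation}\label{eq:Gamma}
\Gamma=\sigma^2\sum_{A\subseteq S}\nabla y^A(\nabla y^A)^{\top}
=\sigma^2R(y)\Bigl[\operatorname{diag}\bigl((1+y_j^2)^{-2}\bigr)+\hat y\hat y^{\top}\Bigr],
\qquad \hat y_j=\frac{y_j}{1+y_j^2}.
\end{equation}
A squared determinant is a nonnegative quadratic form in each row, so its mean is monotone in each of these matrices. When all rows have the same second moment matrix, the mean is $\ell!$ times the determinant of that matrix. Finally, a principal minor of the bracket in \eqref{eq:Gamma} equals $(1+\sum y_j^2)\prod(1+y_j^2)^{-2}\le1$, where $j$ runs over the chosen columns.
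\end{proof}

The set $\{y\in\R_+^k:|y|_1\le s\}$ has volume $s^k/k!$, and $R(y)\le e^{s^2}$ on it. Summing \eqref{eq:area} over $v$ and $S$ gives
\begin{equation}\label{eq:first}
\E\,\#\{\text{equilibria with $k$ mixers and }|y|_1\le s\}\le\frac{\bigl(2\kappa ns\,e^{s^2/2}\bigr)^k}{(k!)^{3/2}}.
\end{equation}
To sum over $k$ we use
\begin{equation}\label{eq:series}
\sum_{k\ge0}\frac{b^k}{(k!)^{3/2}}\le\Bigl(\sum_{k\ge0}\frac{b^{2k/3}}{k!}\Bigr)^{3/2}=\exp\Bigl(\frac32b^{2/3}\Bigr).
\end{equation}

\begin{lemma}\label{le:crude}
W.h.p., every localized equilibrium $(v,y)$, with set of mixers $S$, satisfies
\[
|S|+\Bigl|\sum_{i\in S}U_i\Bigr|\le n^{0.7}\qquad\text{and}\qquad|\ASU(v,y)-m_y|\le n^{-1/7}.
\]
\end{lemma}

\begin{proof}
In equilibrium, a mixer $i$ earns the expected payoff of her strategy $v_i$. Neither this payoff nor $J$ involves $u_i(v\oplus i)$. We apply the area formula with the variables $u_i(v\oplus i)$ in place of $D_i(\varnothing)$. Their density is bounded, so the Cauchy--Schwarz inequality and Lemma~\ref{le:minor} give
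\[
\E\sum_{\text{localized equilibria}}\exp\Bigl(|S|+\Bigl|\sum_{i\in S}U_i\Bigr|\Bigr)\le C\sum_k\frac{(CnLe^{L/2})^k}{(k!)^{3/2}}\le\exp(n^{0.69}).
\]
Markov's inequality proves the first claim.

The variables $Y_y$ have uniformly bounded exponential moments. Thus a sum of at most $n$ copies of $Y_y-m_y$ exceeds $n^{6/7}/2$ in absolute value with probability at most $2e^{-cn^{5/7}}$. Since $5/7>0.69$, w.h.p.\ this happens for the non-mixers of no localized equilibrium. The second claim follows.
\end{proof}

\begin{proposition}\label{pr:upper}
For $x\in(0,m)$ and $\eps>0$, w.h.p.\ $\log N_n(x)\le\bigl(\frac32(2\Lambda(x))^{2/3}+\eps\bigr)n^{2/3}$.
\end{proposition}

\begin{proof}
Fix $0<x''<x'<x$. By \eqref{eq:nonloc}, \eqref{eq:deriv} and Lemma~\ref{le:crude}, it suffices to count localized equilibria with $m_y\ge x'$ for which all entries of $J$ are at most $n^2$ in absolute value.

Let $T=\{j:y_j>n^{-1/2}\}$, so that $h:=|T|\le L\sqrt n$. Let $z=y_T$, and let $w$ consist of the other $\ell$ positive coordinates of $y$. Then $|w|^2\le Ln^{-1/2}$, so $R(w)=1+o(1)$ and $\Pi(w)=e^{|w|_1+o(1)}$. By Lemma~\ref{le:m}(ii), for large $n$,
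\begin{equation}\label{eq:budget}
|w|_1\le\log(m_z/x'').
\end{equation}

Let $V$ be the $\ell$-dimensional volume spanned by the columns of $J$ outside $T$. Then $|\det J|\le n^{3h}V$. By the Cauchy--Binet formula and Lemma~\ref{le:minor}, $\E V^2\le n^h\ell!\,(\sigma^2R(y))^\ell$.

The volume $V$ does not involve the variables $D_i(B)$ with $B\subseteq T$. Averaging $g(H_i)$ over these variables gives at most $g_z(0)$ for $i\notin T$, and at most $g(0)$ for $i\in T$. Hence the integrand in \eqref{eq:area} is at most
\[
(Cn^4)^h\sqrt{\ell!}\,\bigl((1+o(1))\kappa_z\bigr)^\ell .
\]
We integrate over $w$ subject to \eqref{eq:budget}, and then over $z$. We multiply by $2^{-(n-h-\ell)}$ and sum over $v$ and the sets of mixers. Since $h\log n=o(n^{2/3})$, the expected count is at most
\[
e^{o(n^{2/3})}\sum_\ell\frac{\bigl((2+o(1))\,n\Lambda(x'')\bigr)^\ell}{(\ell!)^{3/2}}.
\]
Now use \eqref{eq:series}, Markov's inequality, and the continuity of $\Lambda$.
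\end{proof}

\section{Second moment computation}\label{sec:second}

Equilibria near the same pure profile are strongly dependent. We show that this dependence costs at most a factor
\[
\gamma:=1+\pi/4
\]
per mixer, to leading order. The constant does not depend on $F$, and $\log\gamma<3/2$.

\begin{proposition}\label{pr:lower}
Fix $z\in(0,1)^h$ with $h=0$ or $h\ge2$. Assume one of the following:
\begin{enumerate}
\item[(a)] $s>0$ is constant and $d=0$;
\item[(b)] $h=0$, $s=\xi n^{-1/4}$ and $d=bn^{-1/4}$, with constants $\xi,b>0$.
\end{enumerate}
Let $k$ be an integer of order $(ns)^{2/3}$, and let
\[
\mathcal E=k\log(2\kappa_zns)-\frac32\log k!-\frac{nd^2}{2\tau^2}.
\]
If $\liminf\mathcal E/k>\log\gamma$, then w.h.p.\ there are at least $e^{\mathcal E-o(k)}$ equilibria with
\[
\ASU\ge m_ze^{-s}+d-Cn^{-0.3}.
\]
\end{proposition}

The rest of the section proves this proposition. Note that $c\sqrt n\le k\le Cn^{2/3}$.

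\subsection{The equilibria that we count}

Put
\[
T=[h],\qquad \sigma_z=\sigma\sqrt{R(z)},\qquad \Delta=\sqrt{k!}\,\sigma_z^k,\qquad \Theta=e^{\log^3n},\qquad \omega=\Theta^{-4}.
\]
Every fixed power of $\Theta$ is $e^{o(k)}$. We use only pure profiles $v$ that vanish on $T$.

For $K\subseteq[n]\setminus T$ with $|K|=k$, let $S=T\cup K$. Let $\mathcal B_K$ be the convex set of vectors $y$ supported on $S$ such that
\[
z_j<y_j<z_j+\omega\quad(j\in T),\qquad n^{-2}<y_j<\frac{s\log^2n}k\quad(j\in K),\qquad |y_K|_1<s .
\]
By a union bound, a uniform point of the simplex $\{|y_K|_1<s\}$ satisfies the middle constraints with probability $1-o(1)$. Thus $\mathcal B_K$ has volume $e^{o(k)}s^k/k!$. On $\mathcal B_K$ we have $|y_K|^2\le s^2\log^2n/k$, and so
\[
|y_K|\le n^{-1/4},\qquad R(y)^k=R(z)^ke^{O(\log^2n)}.
\]

Call $D_i(A)$ \emph{heavy} if $\varnothing\ne A\subseteq T$, and \emph{light} if $A\not\subseteq T$. Split $H_i=H_i^0+H_i^1$ into its heavy and light terms. By \eqref{eq:tail},
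\begin{equation}\label{eq:light}
\Prob\bigl(|H_i^1(y)|\ge n^{-1/8}\bigr)\le Ce^{-cn^{1/8}}.
\end{equation}
Let $g_-(t)$ and $g_+(t)$ be the minimum and the maximum of $g$ within distance $2n^{-1/8}$ of $t$. Both converge uniformly to $g$. Hence, for $i\notin T$,
\begin{equation}\label{eq:gpm}
\E g_\pm(H_i^0(y))=g_{y_T}(0)+o(1)=g_z(0)+o(1).
\end{equation}

Call $(v,y)$, with $y\in\mathcal B_K$, \emph{good} if $G_i(y)=0$ for $i\in S$, $G_i(y)>0$ for $i\notin S$, and the following conditions hold.
\begin{enumerate}
\item[(G1)] $|\det J|>\Delta/\Theta$, and $\det J$ and all its cofactors are smaller than $\Theta\Delta$ in absolute value.
\item[(G2)] $|H_i^1(y)|<n^{-1/8}$ for all $i\in S$.
\item[(G3)] $|U_i|<\log^2n$ for all $i\notin S$, and $\sum_{i\notin S}(U_i-m_y)>nd$.
\end{enumerate}
Let $Z_v$ be the number of good profiles at $v$, over all $K$, and let $Z=\sum_vZ_v$.

Good profiles are distinct localized equilibria. Lemma~\ref{le:m} gives $m_y\ge m_ze^{-s}-C\omega$. By (G3) and Lemma~\ref{le:crude}, w.h.p.\ all of them have the required ASU. So it suffices to show that $Z\ge e^{\mathcal E-o(k)}$ w.h.p.

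Define
\[
\nu=\Delta\,g_z(0)^k\,\frac{s^k}{k!}\,2^{-(n-k)}e^{-nd^2/(2\tau^2)}.
\]
The number of pairs $(v,K)$, multiplied by $\nu$, equals $e^{\mathcal E+o(k)}$.

\subsection{The mean}

\begin{lemma}\label{le:mean}
$\E Z\ge e^{\mathcal E-o(k)}$.
\end{lemma}

\begin{proof}
Fix $y\in\mathcal B_K$. We first check that the conditions on the non-mixers have probability
\[
2^{-(n-k)}e^{-nd^2/(2\tau^2)+o(k)},
\]
uniformly in $y$. Conditioning each $Y_y$ on $|Y_y|<\log^2n$ costs a total factor $1-o(1)$ and changes its mean by $o(1/n)$. In case (a), the variance of $Y_y$ is bounded below, and the central limit theorem applies. In case (b), $\Var Y_y\to\tau^2$ and $n^{-1/2}\ll d\ll1$. Since exponential moments are uniformly bounded, Cram\'er's moderate deviation estimate gives the probability $\exp(-(1+o(1))nd^2/(2\tau^2))$.

Let $\Q$ be the law with density proportional to $\prod_{i\in S}g_-(H_i^0)$. On (G2) we have $g(H_i)\ge g_-(H_i^0)$. By \eqref{eq:gpm}, the normalizing constant is $g_z(0)^ke^{o(k)}$. In view of \eqref{eq:area}, it remains to show that
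\begin{equation}\label{eq:Qgoal}
\Q(\text{(G1) and (G2)})\ge e^{-O(\log^2n)}.
\end{equation}

Under $\Q$ the rows of $J$ are independent. The light variables keep their law and are independent of the heavy ones. The heavy variables have bounded second moments and enter only the columns in $T$. By \eqref{eq:Gamma}, the second moment matrix of every row is therefore at most $\sigma^2R(y)(I+P)$, for one positive semidefinite $P$ of bounded trace. As in Lemma~\ref{le:minor}, it follows that $\det J$ and each cofactor have $\Q$-second moment at most $e^{O(\log^2n)}\Delta^2$.

Next we bound the first absolute moment from below. Let $e_i$, $i\in S$, be independent uniform signs. For $i\in T$, multiply all light variables of player $i$ by $e_i$. For $i\in K$, multiply by $e_i$ the variables $D_i(B\cup\{j\})$ with $B\subseteq T$ and $j\in K\setminus\{i\}$. These operations preserve $\Q$.

By multilinearity in the rows, the average of $(\prod_{i\in K}e_i)\det J$ over the signs is the determinant of a block triangular matrix. It equals $\det J^0\det W$, where $J^0=(\partial_jH_i^0)_{i,j\in T}$ and
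\[
W_{ij}=\sum_{B\subseteq T}y^BD_i(B\cup\{j\})\quad(i\ne j\text{ in }K),\qquad W_{ii}=0 .
\]
Hence $\E_\Q|\det J|\ge\E_\Q|\det J^0|\cdot\E|\det W|$.

The first factor is $1$ if $h=0$. If $h\ge2$, then $\det J^0$ is a nonzero polynomial in the heavy variables, so it is almost surely nonzero. The first factor then converges to a positive constant, by dominated convergence.

The off-diagonal entries of $W$ are i.i.d.\ and symmetric, with variance $\bar\sigma^2=\sigma^2R(y_T)\ge\sigma_z^2$ and bounded fourth moment. Counting derangements gives $\E(\det W)^2\ge k!\,\bar\sigma^{2k}/3$. For a full $k\times k$ matrix of i.i.d.\ symmetric entries with variance $1$ and fourth moment $m_4$, the fourth moment of the determinant is
\[
(k!)^2\sum_{j=0}^k\frac{(m_4-3)^j}{j!}\binom{k-j+2}2 ;
\]
see \citet{NRR}, or \citet[Eq.~(6)]{Beck}. Averaging out the diagonal can only lower this moment. Thus $\E(\det W)^4\le Ck^2(k!)^2\bar\sigma^{4k}$, and H\"older's inequality gives $\E|\det W|\ge c\Delta/k$.

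By the Paley--Zygmund inequality, $\Q(|\det J|>\Delta/\Theta)\ge e^{-O(\log^2n)}$. The other conditions in (G1) and (G2) fail with total probability at most $1/\Theta$, by Markov's inequality and \eqref{eq:light}. This proves \eqref{eq:Qgoal}.
\end{proof}

\subsection{Pairs near the same pure profile}

Call $y,y'$ \emph{separated} if $|y_j-y'_j|>\Theta^{-3}$ for some $j$. Such a $j$ lies outside $T$, because $\omega<\Theta^{-3}$.

On $\mathcal T$, any two distinct good profiles $(v,y)$ and $(v,y')$ are separated. If their supports differ, this follows from the constraint $y_j>n^{-2}$. If their supports agree, Taylor's formula and \eqref{eq:deriv} give $|J(y)(y'-y)|\le n^4|y'-y|^2$. Condition (G1) gives $\|J(y)^{-1}\|\le n\Theta^2$. Hence $|y'-y|\ge n^{-5}\Theta^{-2}$, which is enough.

\begin{lemma}\label{le:pairs}
Fix a small $\eps>0$. Fix $v,K,K'$, and let $\ell=|K'\setminus K|$. The expected number of separated pairs of good profiles $(v,y),(v,y')$ with $y\in\mathcal B_K$ and $y'\in\mathcal B_{K'}$ is at most
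\[
\nu\,e^{O(\eps k)+o(k)}\Bigl(\frac\pi{4n}\Bigr)^\ell\ell!\,,
\]
uniformly in $K$ and $K'$. The constant in $O(\eps k)$ is absolute.
\end{lemma}

\begin{proof}
Let $S'=T\cup K'$. The pairs are nondegenerate zeros of the map $(y,y')\mapsto(G_S(y),G_{S'}(y'))$, and all the other conditions on them are open. The Jacobian determinant of this map is at most $(\Theta\Delta)^2$ in absolute value under (G1). By the inverse function theorem and Fatou's lemma, the expected number of pairs is at most
\begin{equation}\label{eq:fatou}
(\Theta\Delta)^2\liminf_{\eta\to0}\,(2\eta)^{-2(k+h)}\iint_{\text{separated}}p_\eta(y,y')\,dy\,dy'.
\end{equation}
Here $p_\eta$ is the probability of the following event: $|G_i(y)|\le\eta$ on $S$ and $G_i(y)>0$ off $S$; the same holds for $y'$ and $S'$; and $y$ satisfies (G2) and (G3).

Put $t=d/\tau^2$. We bound the indicator of (G3) by
\[
e^{-tnd}\prod_{i\notin S}e^{t(U_i-m_y)}\ind_{|U_i|<\log^2n},
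\]
where $U_i=U_i(v,y)$. On $\{|U_i|<\log^2n\}$ each exponential in the product is $1+o(1)$, so the players in $S'\setminus S$ contribute $e^{o(k)}$ to it. The resulting bound on $p_\eta$ factorizes over the players.

\smallskip\noindent\emph{Step 1: a distance between $y$ and $y'$.}
For $j\in K'$, let
\[
\delta_j=\frac{\sqrt{R(y'_T)}\,y'_j-\sqrt{R(y_T)}\,y_j}{\sqrt{R(z)}}.
\]
Take $q$ from Lemma~\ref{le:density}, and let $r$ be the norm of $\delta$ after its $q+1$ largest entries in absolute value are deleted.

Fix $i\notin T$. Let $V_i$ be the part of $H_i(y')-H_i(y)$ that involves the variables $D_i(B\cup\{j\})$, with $B\subseteq T$ and $j\in K'\setminus\{i\}$. For each $j$, the coefficients of these variables form a block. By the reverse triangle inequality, this block has norm at least $\sqrt{R(z)}\,|\delta_j|$. Deleting $q$ coefficients affects at most $q$ blocks. Lemma~\ref{le:density} therefore gives
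\begin{equation}\label{eq:Vi}
\text{density of }V_i\le\frac{1+\eps}{\sqrt{2\pi}\,\sigma_zr},\qquad \E|V_i|\ge(1-\eps)\sqrt{2/\pi}\,\sigma_zr .
\end{equation}
The variable $V_i$ is independent of $H_i^0(y)$ and of the rest of $H_i(y')-H_i(y)$.

\smallskip\noindent\emph{Step 2: players who mix in both profiles.}
Let $i\in K\cap K'$ and $\eta<n^{-1/8}$. Given her other variables, the two constraints confine $D_i(\varnothing)$ to an interval of length $(2\eta-|H_i(y')-H_i(y)|)_+$. Under (G2), we have $g\le g_+(H_i^0(y))$ on this interval. We integrate first over $V_i$ and then over the heavy variables. By \eqref{eq:Vi} and \eqref{eq:gpm}, her factor is at most
\begin{equation}\label{eq:both}
(2\eta)^2\,\frac{(1+2\eps)\,g_z(0)}{\sqrt{2\pi}\,\sigma_zr}.
\end{equation}

There is also a cruder bound. Choose $j_0$ with $|y_{j_0}-y'_{j_0}|>\Theta^{-3}$. For $i\in S\cap S'$ with $i\ne j_0$, integrating over $D_i(\varnothing)$ and $D_i(\{j_0\})$ bounds her factor by $(2\eta)^2g(0)^2\Theta^3$.

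Let $a=\min(k-\ell,\,k-q-2)$. We use \eqref{eq:both} for $a$ players of $K\cap K'$, including $j_0$ if she belongs to that set. We use the cruder bound for the $O(1)$ remaining players of $S\cap S'$.

\smallskip\noindent\emph{Step 3: players who mix in one profile.}
Let $i\in K\setminus K'$. The pair $(G_i(y),G_i(y'))$ has a symmetric law, so her factor is at most
\[
\tfrac12\Prob(|G_i(y)|\le\eta)\le2\eta\cdot\tfrac12\bigl(g_z(0)+o(1)\bigr).
\]
The same bound holds for $i\in K'\setminus K$. There are $2\ell$ players of these two kinds.

\smallskip\noindent\emph{Step 4: players who mix in neither profile.}
Let $i\notin S\cup S'$. The signs of $G_i(y)$ and $G_i(y')$ differ when $-D_i(\varnothing)$ lies between $H_i(y)$ and $H_i(y')$. By \eqref{eq:tail}, both of these numbers are within $2n^{-1/8}$ of $H_i^0(y)$, except with probability $Ce^{-cn^{1/8}}$. Using symmetry, and then \eqref{eq:Vi} and \eqref{eq:gpm}, we get
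\begin{align*}
\Prob\bigl(G_i(y)>0\ge G_i(y')\bigr)&\ge\tfrac12\E\bigl[g_-(H_i^0(y))\,|H_i(y')-H_i(y)|\bigr]-n^{-2}\\
&\ge\tfrac12(1-2\eps)\sqrt{2/\pi}\,\kappa_zr-n^{-2}.
\end{align*}
Since $\E[e^{t(U_i-m_y)}\ind_{G_i(y)>0}]=\frac12\E e^{t(Y_y-m_y)}$, her factor is at most
\[
\tfrac12\Bigl(1+(1+o(1))\frac{t^2\tau^2}2-(1-3\eps)\sqrt{2/\pi}\,\kappa_zr+O(n^{-2})\Bigr).
\]
Let $\beta=(1-4\eps)\sqrt{2/\pi}\,\kappa_z$. The product of these $n-h-k-\ell$ factors and $e^{-tnd}$ is at most
\begin{equation}\label{eq:neither}
2^{-(n-k-\ell)}\exp\Bigl(-\frac{nd^2}{2\tau^2}-\beta nr+o(k)\Bigr).
\end{equation}

\smallskip\noindent\emph{Step 5: integration.}
Fix $y$ and $y'_T$, and change variables from $y'_{K'}$ to $\delta$. The Jacobian is $1+o(1)$. The entries of $\delta$ are bounded, and the $\ell$ entries indexed by $K'\setminus K$ are positive.

There are at most $k^{q+1}$ choices for the deleted entries. In the other $k-q-1$ entries we use polar coordinates. The unit sphere in that dimension has area $e^{o(k)}(2\pi)^{k/2}(k!)^{-1/2}$, and the sign constraints keep a fraction at most $2^{-(\ell-q-1)}$ of it. Since $k-q-1-a=\max(\ell-q-1,1)$,
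\begin{align*}
\int r^{-a}e^{-\beta nr}\,dy'
&\le e^{o(k)}\,2^{-\ell}\,\frac{(2\pi)^{k/2}}{\sqrt{k!}}\int_0^\infty r^{k-q-2-a}e^{-\beta nr}\,dr\\
&\le e^{o(k)}\,2^{-\ell}\,\frac{(2\pi)^{k/2}}{\sqrt{k!}}\,\frac{\ell!}{(\beta n)^\ell}.
\end{align*}
The integral over $y$ contributes at most $s^k/k!$. We substitute this and Steps 2--4 into \eqref{eq:fatou} and divide by $\nu$. Up to a factor $e^{O(\eps k)+o(k)}$, the result is
\[
\frac{\Delta}{g_z(0)^k}\Bigl(\frac{g_z(0)}{\sqrt{2\pi}\,\sigma_z}\Bigr)^{k-\ell}\Bigl(\frac{g_z(0)}2\Bigr)^{2\ell}2^{\ell}\cdot2^{-\ell}\frac{(2\pi)^{k/2}}{\sqrt{k!}}\frac{\ell!}{(\beta n)^\ell}
=\Bigl(\frac{\sqrt{2\pi}\,\kappa_z}{4\beta n}\Bigr)^\ell\ell!\,.
\]
Finally, $\sqrt{2\pi}\,\kappa_z/\beta=\pi/(1-4\eps)$.
\end{proof}

\subsection{The variance}

\begin{proof}[Proof of Proposition~\ref{pr:lower}]
Good profiles are nondegenerate zeros of polynomial systems. By B\'ezout's theorem, each pair $(v,K)$ has at most $(k+h)^{k+h}=e^{o(n)}$ of them. Thus $Z\le3^n$ for large $n$. By Lemma~\ref{le:tensor}, replacing $Z$ with $Z\ind_{\mathcal T}$ changes its mean, the square of its mean, and its second moment by $o(1)$. We split the pairs of distinct good profiles into three classes.

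First, let $v=v'$. For given $K$, there are at most $\binom k\ell n^\ell/\ell!$ sets $K'$ with $|K'\setminus K|=\ell$. Also $\sum_\ell\binom k\ell(\pi/4)^\ell=\gamma^k$. By Lemma~\ref{le:pairs}, these pairs contribute at most $e^{\mathcal E+O(\eps k)+o(k)}\gamma^k$ to $\E[Z^2\ind_{\mathcal T}]$.

Second, let the Hamming distance between $v$ and $v'$ exceed $2(k+h+1)$. Then $Z_v$ and $Z_{v'}$ depend on disjoint sets of payoffs. These pairs contribute at most $(\E Z)^2$.

Third, let $v\ne v'$ be closer than that. There are $2^ne^{o(n)}$ choices of $(v,v',K,K')$. Condition on the payoffs of the $o(n)$ players who are in $S\cup S'$ or have $v_i\ne v'_i$. This leaves at most $e^{o(n)}$ candidates $(y,y')$.

For any other player $i$, the quantity $G_i(y)$ at $v$ equals $\sum_{B\subseteq T}z^BD_i(B)$ up to an error that is uniformly small in probability. The same holds at $v'$. These two main terms involve disjoint payoffs, because $v$ and $v'$ differ outside $T\cup\{i\}$. They are therefore independent, and each is symmetric with a fixed density. So player $i$ satisfies both inequalities with probability $1/4+o(1)\le1/3$. This class contributes at most $2^ne^{o(n)}3^{-n}=o(1)$.

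Altogether,
\[
\Var(Z\ind_{\mathcal T})\le\E Z+e^{\mathcal E+O(\eps k)+o(k)}\gamma^k+o(1).
\]
By Lemma~\ref{le:mean} and the hypothesis on $\mathcal E$, this is $o((\E Z)^2)$ when $\eps$ is small. Chebyshev's inequality gives $Z/\E Z\toP1$.
\end{proof}

\section{The case $\alpha=0$}\label{sec:noties}

\begin{proof}[Proof of Theorem~\ref{th:count}]
The upper bound is Proposition~\ref{pr:upper}.

The quantities $m_z$ and $\kappa_z$ are continuous in $z$, and they do not change when zeros are appended to $z$. So the supremum defining $\Lambda$ may be restricted to $z\in(0,1)^h$ with $h\ge2$. Take such a $z$ with $m_z>x$, and take $0<s<\log(m_z/x)$. Apply Proposition~\ref{pr:lower}(a) with $k=\lfloor(2\kappa_zns)^{2/3}\rfloor$. By Stirling's formula, $\mathcal E=\frac32k+o(k)$, and $\frac32>\log\gamma$. Hence, w.h.p.,
\[
\log N_n(x)\ge\bigl(\tfrac32-o(1)\bigr)(2\kappa_zns)^{2/3}.
\]
Optimizing over $s$ and $z$ gives the lower bound.

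We now evaluate $\Lambda$. Always $m_z\le m$. For Gaussian $F$, we have $\kappa_z=\kappa=(2\pi)^{-1/2}$. For uniform $F$, we have $\kappa=6^{-1/2}$, and we use the theorem of \citet{Ball}: if the $V_j$ are i.i.d.\ uniform on $[-1/2,1/2]$, the density of $\sum c_jV_j$ at $0$ is at most $\sqrt2/|c|$. This gives $\kappa_z\le\kappa$. In both cases the supremum is attained at $h=0$.

For general $F$, let $\lambda=\log(m/x)$ be small, and let $m_z\ge x$. Lemma~\ref{le:m}(iii) gives $\log(m_z/x)\le\lambda-|z|_1/2$, and in particular $|z|_1\le2\lambda$. Also $\kappa_z\le\kappa\sqrt{R(z)}\le\kappa(1+|z|_1^2)$. Therefore
\[
\kappa_z\log(m_z/x)\le\kappa\bigl(\lambda+\lambda|z|_1^2-|z|_1/2\bigr)\le\kappa\lambda .
\]

Finally, \eqref{eq:nonloc} and Lemma~\ref{le:crude} show that w.h.p.\ $\mathcal U_n$ lies within $o(1)$ of $[0,m]$. If $0<x<x'<m$, then $\Lambda(x)>\Lambda(x')$. So w.h.p.\ $N_n(x)>N_n(x')$, and $\mathcal U_n$ meets $[x,x')$.
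\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:best}]
Elementary calculus gives
\begin{equation}\label{eq:cF}
c_F=\max_{\xi\ge0}\bigl[\sqrt3\,\tau(2\kappa\xi)^{1/3}-m\xi\bigr].
\end{equation}

For the lower bound, apply Proposition~\ref{pr:lower}(b) with $k=\lfloor(2\kappa ns/\gamma)^{2/3}\rfloor$. Then
\[
\mathcal E-k\log\gamma=\Bigl(\frac32\Bigl(\frac{2\kappa\xi}\gamma\Bigr)^{2/3}-\frac{b^2}{2\tau^2}+o(1)\Bigr)\sqrt n .
\]
The hypothesis holds when $b<\sqrt3\,\tau(2\kappa\xi/\gamma)^{1/3}$. In that case, w.h.p.\ $\BEq\ge m+(b-m\xi-o(1))n^{-1/4}$. Optimizing gives \eqref{eq:cF} with $\kappa/\gamma$ in place of $\kappa$, that is, $c_F/\sqrt\gamma$.

For the upper bound, fix $a>0$, and consider equilibria with $\ASU\ge m+an^{-1/4}$. By \eqref{eq:nonloc} and Lemmas~\ref{le:crude} and~\ref{le:m}(iii), w.h.p.\ they all have $|y|_1\le Cn^{-1/7}$. In this range $\Var Y_y\to\tau^2$ uniformly.

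We group these equilibria by the value $s=\lceil n|y|_1\rceil/n$, and we write $s=\xi n^{-1/4}$. There are at most $n$ groups. By Lemmas~\ref{le:m}(iii) and~\ref{le:crude}, w.h.p.\ each such equilibrium has
\[
\sum_{i\notin S}(U_i-m_y)\ge(1-o(1))(a+m\xi)\,n^{3/4}.
\]
The right-hand side is $o(n)$. So Chernoff's bound gives this event conditional probability at most
\begin{equation}\label{eq:chernoff}
\exp\Bigl(-(1-o(1))\frac{(a+m\xi)^2}{2\tau^2}\sqrt n\Bigr).
\end{equation}
By \eqref{eq:first} and \eqref{eq:series}, the expected number of equilibria in the group that satisfy the inequality is at most
\begin{equation}\label{eq:group}
\exp\Bigl(\sqrt n\Bigl[(1+o(1))\frac32(2\kappa\xi)^{2/3}-(1-o(1))\frac{(a+m\xi)^2}{2\tau^2}\Bigr]\Bigr),
\end{equation}
with errors uniform in $\xi$. If $a>c_F$, then \eqref{eq:cF} shows that the bracket is at most $-c$ for all $\xi\ge0$. This proves (i).

For any $a>0$, the bound \eqref{eq:group} rules out $\xi>\xi_0$, for some $\xi_0=\xi_0(a)$. For $\xi\le\xi_0$ and $C$ large, the sum of \eqref{eq:first} over $k\notin[\sqrt n/C,\,C\sqrt n]$ is at most $\exp(a^2\sqrt n/(4\tau^2))$. Multiplying by \eqref{eq:chernoff} and summing over the groups proves (ii). The last statement follows from (i) and (ii).
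\end{proof}

\section{The case $\alpha>0$}\label{sec:ties}

For $z\in\mathcal V$, let $\alpha_z=\Prob(X_z=X'_z)$, which is positive. Define
\begin{equation}\label{eq:M}
M_z(t)=2\E\bigl[e^{tX_z}\ind_{X_z\ge X'_z}\bigr]=\E e^{t\max(X_z,X'_z)}+\sum_x\Prob(X_z=x)^2e^{tx}.
\end{equation}
The function $M_z/(1+\alpha_z)$ is the moment generating function of $X_z$ given $X_z\ge X'_z$. By \eqref{eq:interval},
\[
I_z:=[\xweq(F_z),\xbeq(F_z)]=\{x:M_z(t)\ge e^{tx}\text{ for all }t\}.
\]
Jensen's inequality gives $M_z(t)\ge e^{tm_z}$, so $m_z\in I_z$. It also follows that a point to the right of $I_z$ is excluded by some $t>0$, and a point to the left by some $t<0$. Since $M_z\le2\phi$, the intervals $I_z$ are uniformly bounded.

\begin{lemma}\label{le:young}
For all $z\in\mathcal V$ and $t\ge0$, we have $M_z(t)\le M(t)$. Consequently, $\xmin\le0$ and the closure of $\bigcup_zI_z$ is $[\xmin,\xbeq(F)]$.
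\end{lemma}

\begin{proof}
Let $\theta_A=z^A/\Pi(z)$, and discard the weights that vanish. We have $\max(X_z,X'_z)\le\sum_A\theta_A\max(X_A,X'_A)$. By convexity, the first term on the right of \eqref{eq:M} is therefore at most its value for $h=0$.

For the second term, let $p(x)=\Prob(X=x)$ and $\tilde p(x)=p(x)e^{tx/2}$. Define $p_A$ by
\[
p_A(\theta_Ax)=p(x)^{1-\theta_A}\,\tilde p(x)^{\theta_A}=p(x)e^{t\theta_Ax/2}.
\]
The second term is the squared $\ell^2$ norm of the convolution of the $p_A$ on the discrete group $\R$. Put $1/r_A=1-\theta_A/2$, so that $\sum_A(1-1/r_A)=1/2$. Young's inequality and then H\"older's inequality bound the $\ell^2$ norm by
\[
\prod_A\|p_A\|_{r_A}\le\prod_A\|p\|_1^{1-\theta_A}\|\tilde p\|_2^{\theta_A}\le\|\tilde p\|_2 .
\]
The square of the last quantity is the second term for $h=0$. This proves the inequality, and hence $\xbeq(F_z)\le\xbeq(F)$.

By Lemma~\ref{le:m}(i), the values $m_z$ fill $(0,m]$. Each $I_z$ contains $m_z$. So the union of the $I_z$ is an interval that contains $(0,m]$, and the remaining claims follow.
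\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:ties}]
\emph{Step 1: every point of the interval is approached.}
Fix $z\in[0,1]^h$, $x\in I_z$ and $\eps>0$. Let the first $h$ players play $1$ with probabilities $z_j/(1+z_j)$. For each pure profile $v$ of the other players, let $A_v$ be the event that all of the following hold:
\begin{itemize}
\item all payoffs of the first $h$ players on the face $\{0,1\}^h\times\{v\}$ equal one fixed atom of $F$;
\item each of the other players is best responding;
\item the average payoff of those other players is within $\eps$ of $x$.
\end{itemize}
On $A_v$ we have an equilibrium whose ASU is within $2\eps$ of $x$, for large $n$.

The first condition has a fixed positive probability and is independent of the other two. The second has probability $((1+\alpha_z)/2)^{n-h}$. The rate function associated with $F_z$ is convex, vanishes at its mean, and is at most $\log(1+\alpha_z)$ at $x$. Its infimum on $(x-\eps,x+\eps)$ is therefore strictly smaller than $\log(1+\alpha_z)$. By Cram\'er's theorem, $\sum_v\ind_{A_v}$ has exponentially large mean.

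The events $A_v$ and $A_{v'}$ are independent when $v$ and $v'$ differ in at least two coordinates. So the variance is at most $n+1$ times the mean, and w.h.p.\ some $A_v$ occurs. By Lemma~\ref{le:young}, it only remains to exclude equilibria away from $[\xmin,\xbeq(F)]$.

\smallskip\noindent\emph{Step 2: discretization.}
Fix $x>\xbeq(F)$, so that $x>0$, and fix $\eps>0$. On $\mathcal T$, an equilibrium $(v,y)$ with $\ASU\ge x+\eps$ is localized. Write $y=z+w$, where $w$ consists of the coordinates that are at most $n^{-1/2}$. Then $|w|^2\le Ln^{-1/2}$, and $z$ has at most $L\sqrt n$ nonzero coordinates.

Evaluate $(\Phi,\Phi')$ at the complex ratios $z+\zeta w$. This gives a vector-valued polynomial in $\zeta$. On the disc $|\zeta|\le1/|w|$, its $\ell^1$ norm is at most $Cn\log n\sqrt{R(z)}$. By the Schwarz lemma, its values at $1$ and at $0$ differ by at most $Cn\log n\sqrt{R(z)}\,|w|$.

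Now round the coordinates of $z$ to multiples of $1/n$, and call the result $\tilde z$. On $\mathcal T$, this changes $U$ and $U'$ by at most $CL\sqrt n\log n$ in $\ell^1$. With $\lambda=1/\Pi(w)\in[\log^{-6}n,1]$, we obtain
\[
|U(v,y)-\lambda U(v,\tilde z)|_1+|U'(v,y)-\lambda U'(v,\tilde z)|_1\le n^{0.76}.
\]
Since $(v,y)$ is an equilibrium, $x>0$ and $\lambda\le1$, it follows that
\begin{equation}\label{eq:approx}
\sum_i\bigl(U'_i(v,\tilde z)-U_i(v,\tilde z)\bigr)_+\le n^{4/5}\qquad\text{and}\qquad\ASU(v,\tilde z)\ge x .
\end{equation}
There are $2^ne^{o(n)}$ possible pairs $(v,\tilde z)$. So it suffices to show that \eqref{eq:approx} has probability at most $2^{-n}e^{-cn}$, uniformly in $\tilde z$.

\smallskip\noindent\emph{Step 3: compactness.}
Suppose not. Then, along a subsequence, there are vectors $z^n$ for which this probability is at least $2^{-n}e^{-o(n)}$. Sort the coordinates of each $z^n$ in decreasing order. Passing to a further subsequence, we may assume that $z^n\to z$ coordinatewise and that $1/\Pi(z^n)\to\pi_0$.

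If $\pi_0=0$, then $X_{z^n}$ converges in law to $X_*=0$. Otherwise $|z^n|_1$ is bounded, so $z$ is summable and $z^n\to z$ in $\ell^2$. In that case $X_{z^n}$ converges in law to $X_*=\lambda_*X_z$, where $\lambda_*=\pi_0\Pi(z)\in(0,1]$. Here $X_z$ is defined by its $L^2$-convergent series over finite sets $A$.

For fixed $t\ge0$, Chernoff's bound shows that the probability of \eqref{eq:approx} is at most
\[
e^{o(n)-tnx}\Bigl(\E\exp\bigl(tX_{z^n}-n^{1/10}(X'_{z^n}-X_{z^n})_+\bigr)\Bigr)^{n-o(n)}.
\]
The $o(n)$ mixers have been absorbed in the first factor, since each contributes at most $\phi(t)$. By weak convergence and uniform integrability, the limit superior of the expectation is at most $M_*(t)/2$, where
\[
M_*(t)=2\E\bigl[e^{tX_*}\ind_{X_*\ge X'_*}\bigr].
\]
We reach a contradiction once we find $t>0$ with $M_*(t)<e^{tx}$. There are three cases.
\begin{itemize}
\item If $X_*=0$, then $M_*\equiv2$, and any large $t$ works.
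\item If $z$ has finite support, then $x/\lambda_*$ lies to the right of $I_z$ by Lemma~\ref{le:young}. So such a $t$ exists.
\item If $z$ has infinite support, then $X_*-X'_*$ is a sum of independent symmetric terms, infinitely many of which are nonzero almost surely. Condition on their absolute values. A sum of $N$ nonzero numbers with independent uniform signs takes any given value with probability at most $C/\sqrt N$ \citep{Erd}. Hence $\Prob(X_*=X'_*)=0$. Thus $M_*(0)=1$ and $M_*'(0)=\E\max(X_*,X'_*)\in[0,m]$. Since $x>m$, any small $t>0$ works.
\end{itemize}

For $x<\xmin\le0$, we repeat Steps 2 and 3 with the inequalities on $\ASU$ reversed and with $t<0$. In the first case, any large $|t|$ works. In the second, $x/\lambda_*\le x<\xmin$ lies to the left of $I_z$. In the third, $M'_*(0)\ge0>x$, so any small $|t|$ works.
\end{proof}

\section{Binary payoffs}\label{sec:binary}

We no longer assume that $\mu=0$. For two-valued payoffs, the variational problem in Theorem~\ref{th:ties} has an explicit solution.

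\begin{proposition}\label{pr:binary}
If $F$ is supported on two points, then $\xmin=\xweq(F)$. Hence $\mathcal U_n\toP[\xweq(F),\xbeq(F)]$.
\end{proposition}

\begin{proof}
Fix $x<\xweq(F)$, and translate the payoffs so that $x=0$. There is then $t<0$ with $M(t)<1$. With $p$ the mass function of $F$, the Cauchy--Schwarz inequality on two points gives
\[
\phi(t/2)^2\le2\sum_bp(b)^2e^{tb}\le M(t)<1 .
\]
By convexity, $\phi(\theta t/2)\le1$ for all $\theta\in[0,1]$.

Let $V=\Pi(z)X_z$ and $V'=\Pi(z)X'_z$, and let $\chi(u)=e^{t|u|/2}+\ind_{u=0}$. By \eqref{eq:M},
\[
M_z(\Pi(z)t)=\E\bigl[e^{t(V+V')/2}\chi(V-V')\bigr]=\Bigl(\prod_A\phi(tz^A/2)^2\Bigr)\,\widetilde\E\,\chi\Bigl(\sum_Az^A(X_A-X'_A)\Bigr).
\]
Under $\widetilde\E$, the variables $X_A$ and $X'_A$ are independent, and both have the law $F$ tilted by $e^{tz^Ax/2}$.

Each difference $X_A-X'_A$ thus has a characteristic function with values in $[0,1]$. The function $\chi$ is the bounded pointwise limit of $e^{t|u|/2}+e^{-a|u|}$ as $a\to\infty$, and each of these two terms is the Fourier transform of a Cauchy density. So removing summands can only increase the expectation of $\chi$. Keeping only $A=\varnothing$, we get
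\[
M_z(\Pi(z)t)\le\phi(t/2)^2\,\widetilde\E\,\chi(X_\varnothing-X'_\varnothing)=M(t)<1 .
\]
As $t<0$, this shows that $I_z\subset(0,\infty)$. Hence $\xweq(F_z)>x$ for all $z$. Since $x<\xweq(F)$ was arbitrary and $h=0$ is allowed, $\xmin=\xweq(F)$.
\end{proof}

For payoffs uniform on $\{0,1\}$, \citet{QS} found $\xopt=\xbeq=1$ and $\xweq\approx0.2271$. Their conclusion about pure equilibria therefore extends to the whole equilibrium set.

\begin{corollary}
Fix $\eps>0$. Among the games with $n$ players, two strategies per player, and payoffs in $\{0,1\}$, all but a vanishing fraction have $\mathcal U_n$ within Hausdorff distance $\eps$ of $[\xweq,1]$. In particular, over all Nash equilibria of a uniformly chosen such game, the price of stability tends to $1$ and the price of anarchy tends to $1/\xweq\approx4.40$, in probability.
\end{corollary}

\end{document}
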